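# Gradient Descent Maximizes the Margin in Polylogarithmic Time under Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on the logistic loss over $n$ samples in $\mathbb R^d$, labelled by a halfspace and drawn from a distribution with no margin. The normalized margin of such a sample is polynomially small, so existing guarantees for approaching the maximum margin need polynomially many iterations. We prove that gradient descent, started at zero with learning rates fixed in advance, attains $1-\epsilon$ times the maximum margin within $\mathrm{poly}(\log(nd),1/\epsilon)$ iterations, with any fixed confidence. The result holds for all $n$ and $d$, and for every isotropic log-concave distribution. It gives an approximation scheme for the hard-margin SVM on such data with nearly linear work and polylogarithmic depth. We also show that learning rates of order $n/d$ are, up to logarithmic factors, the threshold for fitting the sample with unit margin this quickly.

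## 1 Introduction

**Finite data: rates that depend on the margin.** On a separable dataset, gradient descent (GD) on the logistic loss converges in direction to the maximum-margin classifier [24]. With a constant learning rate, the margin gap closes only like $1/\log t$. Growing learning rates and momentum give polynomial rates [23, 14, 13]. These rates depend polynomially on $1/\hat\gamma$, where $\hat\gamma$ is the margin of the data rescaled to the unit ball. In the worst case this is unavoidable: the deterministic matrix-vector complexity of the problem is $\tilde\Theta(\hat\gamma^{-2/3})$ [16, 17].

**Infinite data: rates without a margin.** Lin, Sun and Zhang [18] analyzed the population loss for spherically symmetric inputs labelled by $\mathrm{sgn}(v^\top x)$. There the margin is zero, yet GD aligns with $v$ to accuracy $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ steps. They contrasted this with the slow rate of [24] and suggested that the structure of the data explains the difference.

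**A finite sample from a structured distribution.** We ask whether the structure of the data also accelerates convergence to the maximum margin of a *sample*. Neither theory answers this. For $n\ge d$ Gaussian samples, $\hat\gamma$ is about $\sqrt d/n$, so the worst-case bounds are polynomial in $n$. The population analysis has a different target. The maximum margin is about $d/n$, whereas $v$ has margin about $1/n$. Thus even exact recovery of $v$, which separates the sample, yields only a $1/d$ fraction of the maximum margin.

### 1.1 Our Contributions

- **Margin-free convergence rate.** One long step, followed by slowly growing steps, takes GD to $1-\epsilon$ times the maximum margin in $\mathrm{poly}(\log(nd),1/\epsilon)$ iterations (Theorem 1). No symmetry is needed, and $n/d$ is arbitrary. To our knowledge, no polylogarithmic bound for this task was known for any first-order method when $n\ge d$, even for Gaussian inputs.

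- **Arbitrary labels.** When $n=O(d)$, the same guarantee holds for any labelling rule, including noisy ones, provided the sample has a margin of the natural order (Theorem 2).

- **Learning rate threshold.** If all learning rates are below $n/d$ by a polylogarithmic factor, fitting the sample with unit margin takes $\tilde\Omega((n/d)^2)$ steps (Theorem 3). If they may exceed $n/d$ by such a factor, polylogarithmically many steps suffice.

### 1.2 Additional Related Work

**Large learning rates.** Large or growing learning rates accelerate the decrease of the logistic loss [26, 27, 15], with bounds that depend on the margin. Wang, Min and Wu [25] accelerate margin maximization by repeatedly inflating the weight norm, with dataset-dependent constants. Our long first step serves a similar purpose. Bao [3] proves an early, weak alignment with the maximum-margin direction.

**Random data.** The average-case and smoothed analyses of the perceptron in [4, 5] give polynomial bounds. The fast iterative methods for Gaussian designs in [21, 7] estimate $v$ and do not maximize the sample margin. When $d\gg n\log n$, the SVM reduces to a well-conditioned linear system [11], so the difficult regime is that of larger $n$. Sampling methods [8] have nearly linear cost when $n=O(d)$, but use polynomially many sequential rounds.

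**Techniques.** From [18] we take two observations: the projection of the weights on a separating direction only increases, and the loss is smoother at large norm. Comparing the growth of the norm with progress along the maximum-margin direction is a perceptron-type argument, as in [12]. Leave-one-out arguments were developed for estimators in [9] and for GD trajectories in [20]. Lemma 1(i) is a crude version of an estimate in [1].

## 2 Preliminaries

Let $n,d\ge2$, and let $x_1,\dots,x_n$ be independent samples from a distribution $\mathcal D$ on $\mathbb R^d$. Except in Theorem 2, the labels are $y_i=\mathrm{sgn}(v^\top x_i)$ for a fixed unit vector $v$. Write $a_i=y_ix_i$ and
$$\ell(m)=\ln(1+e^{-m}),\qquad F(w)=\sum_{i=1}^n\ell(a_i^\top w),\qquad L(w)=F(w)/n .$$
We consider gradient descent:
$$w(0)=0,\qquad w(t+1)=w(t)-\eta_t\nabla L(w(t)).\tag{1}$$

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\theta(u,u')$ is the angle between two vectors. The margin of $w\ne0$ is $\gamma(w)=\min_ia_i^\top w/\|w\|$. Its maximum $\gamma_*$ is attained at a unit vector $u_*$. We set
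$$\rho=\min\{d/n,\sqrt{d/n}\},\qquad \Psi(w)=\|w\|-u_*^\top w\ge0 .$$
Lemma 2 will show that $\gamma_*$ is of order $\rho$, up to logarithmic factors.

### 2.1 Data distribution assumption

**Assumption 1** *There is $K\ge1$ such that, for $x\sim\mathcal D$, all unit vectors $u,u'$ and all $s\ge0$:*

*(a) $P(|u^\top x|>s)\le2e^{-s/K}$;*

*(b) $P(|u^\top x|\le s)\le Ks$;*

*(c) $P(\mathrm{sgn}(u^\top x)\ne\mathrm{sgn}(u'^\top x))\ge\theta(u,u')/K$;*

*(d) $P(\|x\|\le\sqrt d/K)\le Ke^{-\sqrt d/K}$.*

Every isotropic log-concave distribution satisfies Assumption 1 with an absolute constant $K$. See [19] for (a) and (b), [2] for (c), and [10] for (d). A linear map with singular values in $[1/\lambda,\lambda]$ replaces $K$ by $\lambda^2K$.

The uniform distribution on the sphere of radius $\sqrt d$ also has an absolute $K$. Hence every spherically symmetric distribution without an atom at the origin is covered once its inputs are normalized.

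## 3 Margin Maximization in Polylogarithmic Time

### 3.1 Main results

Given $\epsilon,\delta\in(0,1)$, define
$$B=\Big\lceil \frac{C_0K\ln(nd)}{\epsilon\delta}\Big\rceil,\qquad N=B^{c_3},\qquad \alpha=\frac1{3N},\qquad T=B^{c_4},$$
and use the learning rates
$$\eta_0=B^{c_1}\,\frac nd,\qquad \eta_t=B^{-c_2}e^{\alpha t}\,\frac nd\quad(t\ge1).\tag{2}$$

**Theorem 1** *There are absolute positive integers $c_1,c_2,c_3,c_4,C_0$ for which the following holds under Assumption 1. With probability at least $1-\delta$, gradient descent (1) with learning rates (2) satisfies*
$$\gamma(w(\tau))\ge(1-\epsilon)\gamma_*\qquad\text{for some }\ 3N<\tau\le T .$$
*Moreover, $\min_ia_i^\top w(t)\ge\alpha t+1$ for all $3N\le t\le\tau$.*

The time $\tau$ depends on the sample, but it need not be known. Each step already computes all the $a_i^\top w(t)$, so one can return the iterate with the best margin. This takes $O(ndT)$ arithmetic operations and evaluations of the exponential, in parallel depth $O(T\log(nd))$. Since $\gamma_*u_*$ is a convex combination of the $a_i$, the output also satisfies $\cos\theta(w,u_*)\ge1-\epsilon$.

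In high dimension, the labels need not come from a halfspace.

**Theorem 2** *Let $(x_i,y_i)$ be i.i.d., where $x_i\sim\mathcal D$ satisfies Assumption 1 and $y_i\in\{\pm1\}$ has any conditional law. Suppose $n\le Kd$. With probability at least $1-\delta$, either $\gamma_*<\rho/K$ or the conclusions of Theorem 1 hold.*

This covers, for example, Gaussian inputs with noisy labels in the proportional regime below the separability threshold, where $\gamma_*$ tends to a positive constant [22].

**Remark 1** *The exponents produced by the proof are large, and we have not optimized them. The factor $1/\delta$ in $B$ matters only in low dimension: if $d>B^{18}$, the proof gives failure probability at most $e^{-B/2}$.*

**Comparison.** The table shows the iterations guaranteed to reach a fixed fraction of the maximum margin on $n\ge d$ isotropic log-concave samples. Logarithmic factors are omitted in the first three rows.

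| Method | Worst-case bound | Value on this data |
|---|---|---|
| Normalized GD [14] | $\hat\gamma^{-2}$ | $n^2/d$ |
| Dual acceleration [13] | $\hat\gamma^{-1}$ | $n/\sqrt d$ |
| Worst-case optimal method [16] | $\hat\gamma^{-2/3}$ | $(n^2/d)^{1/3}$ |
| GD with rates (2) | not applicable | $\mathrm{polylog}(n)$ |

Relative to [18], Theorem 1 treats a finite sample, drops the symmetry, and targets the sample's own maximum margin. Unlike the gradient flow results of [18], it is limited to depth one.

### 3.2 Basic properties for the proof of Theorem 1

The constants are chosen in the order $c_1,c_2,c_3,c_4,C_0$. We write $X\lesssim Y$ if $X\le B^cY$ for a constant $c$. This exponent may depend on $c_1$ and $c_2$ once they are fixed, but **never on $c_3$, $c_4$ or $C_0$**. Thus $X\lesssim N^{-1/4}$ implies that $X$ is as small as we wish when $c_3$ is large.

Because $C_0$ is chosen last, we may assume $(ndT)^ce^{-B}\le e^{-B/2}$ for each of the finitely many constants $c$ that occur. We call quantities of this size *negligible*.

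By Assumption 1(a), if a random vector $z$ is independent of $a_i$, then
$$|a_i^\top z|\le B^2\|z\|\quad\text{except with probability }2e^{-B}.\tag{3}$$

The next two lemmas are proved in Appendix A. The first does not use the labelling rule.

**Lemma 1** *Except with negligible probability, the following hold.*

*(i) $\|\sum_{i\in S}a_ia_i^\top\|\le B^5(d+|S|)$ for every $S\subseteq\{1,\dots,n\}$.*

*(ii) $\|a_i\|\le B^2\sqrt d$ and $|a_i^\top a_j|\le B^4\sqrt d$ for all $i\ne j$. If $d\ge B^4$, then also $\|a_i\|^2\ge d/B^2$ for all $i$.*

*(iii) $\#\{i:|a_i^\top u|\le s\}\le Bns+B^2d$ for all unit $u$ and $s\ge0$.*

*(iv) $\#\{i:a_i^\top w\le z\}\lesssim d+nz/\|w\|+\sqrt{nF(w)/\|w\|}$ for all $w\ne0$ and $z\ge0$.*

**Lemma 2** *Except with probability $1/B$ plus a negligible term, the following hold.*

*(i) $\rho\lesssim\gamma_*\lesssim\rho$ and $\|u_*-v\|\lesssim\rho$.*

*(ii) $\|\sum_ja_j\|\lesssim d/\rho\lesssim\sum_{j\ne i}(v+u_*)^\top a_j$ for every $i$.*

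*(iii) $\Psi(w)\lesssim\rho F(w)/d+\rho^2\|w\|$ for every $w$.*

From now on we work on the events of both lemmas.

### 3.3 Technical lemmas for analyzing the trajectory

A learning rate growing like $e^{\alpha t}$ acts as a constant learning rate on a loss that asks for $a_i^\top w\ge\alpha t$. The danger is that a single sample falls behind this moving target and causes a huge step. We therefore analyze a clipped iteration and then prove that clipping never occurs.

Let $h=B^{-c_2}/d$ and
$$p_t(m)=\min\Big\{3,\frac{e^{\alpha t}}{1+e^m}\Big\},\qquad \ell_t(m)=\int_m^\infty p_t(z)\,dz,\qquad F_t(w)=\sum_j\ell_t(a_j^\top w).$$
The function $\ln p_t$ is nonincreasing and 1-Lipschitz. Hence $\ell_t$ is convex and $p_t\le\ell_t$. With $\ell_t''$ denoting the right derivative of $\ell_t'$, the definitions also give
$$\ell\le\ell_t,\qquad \ell_{t+1}\le e^\alpha\ell_t,\qquad \ell_t(m)\le e^{\alpha t-m},\qquad 0\le\ell_t''(m)\le\min\{3,e^{\alpha t-|m|}\}.\tag{4}$$

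Throughout this subsection, $w(t)$ denotes the **clipped iteration**
$$w(1)=\frac{B^{c_1}}{2d}\sum_ja_j,\qquad w(t+1)=w(t)+h\sum_jp_t(a_j^\top w(t))\,a_j\quad(t\ge1).\tag{5}$$
It agrees with (1) and (2) as long as no clipping occurs.

Let
$$R=B^3/\gamma_*,\qquad \mathcal H=\{w:(v+u_*)^\top w\ge2R\}.$$
The set $\mathcal H$ is convex, its elements have norm at least $R$, and it is closed under adding nonnegative combinations of the $a_j$. By Lemma 2(i) and (ii), we can **fix $c_1$** so that $w(1)$ lies in $\mathcal H$, even if any one summand is deleted. Then every iterate lies in $\mathcal H$. Put
$$R_+=3B\|w(1)\|\lesssim1/\rho,\qquad \kappa=\gamma_*R_+\lesssim1 .$$
Whatever $c_3$ is, we take $c_4$ large enough that $\kappa/\alpha\le T$.

The loss $F$ has curvature of order at least $n$ at the origin. On $\mathcal H$ the curvature is only of order $d$.

**Lemma 3** *There is $\beta$ with $\max_j\|a_j\|^2\le\beta\lesssim d$, where the exponent depends only on $c_1$, such that the following holds. Let $0\le\alpha t\le\kappa$, and let $G$ be $F_t$, or $F_t$ with one summand deleted. For all $w,w'\in\mathcal H$,*
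$$\nabla G(w)-\nabla G(w')=H(w-w')\quad\text{for a symmetric matrix }0\preceq H\preceq\beta I .$$
*Moreover, $\|\nabla G(w)\|^2\le2\beta G(w)$, and $G(w-s\nabla G(w))\le G(w)$ for $0\le s\le1/\beta$.*

Proof: For $z\in\mathcal H$, let $S=\{j:|a_j^\top z|\le\kappa+B\}$. Lemma 1(iii) gives $|S|\lesssim n/R+d\lesssim d$, since $n\rho\le d$. By (4),
$$\sum_j\ell_t''(a_j^\top z)a_ja_j^\top\preceq3\sum_{j\in S}a_ja_j^\top+e^{-B}\sum_ja_ja_j^\top .$$
The right side has norm $\lesssim d$ by Lemma 1(i). Deleting a summand preserves the bound. Integrating along the segment from $w'$ to $w$ gives $H$.

Since $w-s\nabla G(w)\in\mathcal H$, the descent inequality
$$0\le G(w-s\nabla G(w))\le G(w)-s(1-s\beta/2)\|\nabla G(w)\|^2$$
holds and gives the other two claims. $\square$

We now **fix $c_2$** so that $h\beta\le1/6$. Define
$$f_t=F_t(w(t)),\qquad D(w)=\big\|w-\|w\|v\big\|,$$
$$\tau=\inf\{t\ge1:\ \alpha t+B>(1-1/B)\gamma_*\|w(t)\|\}.$$
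Thus $\tau$ is the first time at which the target $\alpha t$ is nearly the largest value attainable at the current norm.

**Lemma 4** *The following hold.*

*(i) $3N<\tau\le\kappa/\alpha$, and $\|w(t)\|\le R_+$ for $1\le t\le\tau$.*

*(ii) There is an integer $t_1\lesssim1$ such that $\sum_{t_1\le t<\tau}f_t\lesssim d$, and $D(w(t))\lesssim1$ for $t_1\le t\le\tau$.*

*(iii) If $c_3$ is large enough, then $t_1\le N$, and $f_t\lesssim d/N$ for $2N\le t\le\tau$.*

Proof of (i): Since $\gamma_*\|w(t)\|\ge B^3$ and $3N\alpha=1$, we have $\tau>3N$.

Suppose that $t<\tau$ and $\|w(t)\|\le R_+$. Then $\alpha t+B\le\kappa$, so Lemma 3 applies and $t\le T$. Write $w=w(t)$, $m_j=a_j^\top w$, $p_j=p_t(m_j)$ and $g=\sum_jp_ja_j$. Let
$$m^*=(1-1/B)\gamma_*\|w\|\ge\alpha t+B .$$
Convexity gives $p_jm_j\le p_jm^*+\ell_t(m^*)-\ell_t(m_j)$. Summing over $j$ and using $\gamma_*\sum_jp_j\le u_*^\top g$, we get
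$$w^\top g\le(1-1/B)\|w\|\,u_*^\top g+ne^{-B}-f_t .$$
Also $\|w+hg\|-\|w\|\le(h\,w^\top g+h^2\|g\|^2/2)/\|w\|$, and $h\|g\|^2\le f_t$ by Lemma 3. Therefore
$$\|w(t+1)\|-\|w(t)\|\le\Big(1-\frac1B\Big)u_*^\top\big(w(t+1)-w(t)\big)+\frac h{\|w(t)\|}\Big(ne^{-B}-\frac{f_t}2\Big).\tag{6}$$

If the norm bound holds up to some time $t<\tau$, summing (6) gives
$$\frac{\|w(t+1)\|}B\le\|w(t+1)\|-\Big(1-\frac1B\Big)u_*^\top w(t+1)\le2\|w(1)\|+\frac hR\,Tne^{-B}\le3\|w(1)\| .$$
The last step uses $R^2\ge1/d\ge h$, which follows from $\gamma_*\le B^2\sqrt d$. By induction, $\|w(t)\|\le R_+$ for all $t\le\tau$. Hence $\alpha t+B\le\kappa$ for all $t<\tau$, and so $\alpha\tau\le\kappa$.

Proof of (ii): Let $\phi_t=2R_+\Psi(w(t))/h$. Since $u_*^\top w(t)$ increases and $R_+/R\lesssim1$, (6) gives
$$\phi_{t+1}\le\phi_t-f_t+1/T\qquad(1\le t<\tau).\tag{7}$$
By Lemma 2(iii) and $F\le F_t$, there is $1\le A\lesssim1$ with $\phi_t\le A(f_t+d)$. Hence
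$$\phi_{t+1}\le(1-1/A)\phi_t+2d .$$
Since $\phi_1\lesssim d/\rho^2\le dn^2$, we obtain $\phi_t\le3Ad$ for $t_1\le t\le\tau$, where $t_1=\lceil AB\rceil+1$.

Summing (7) from $t_1$ gives $\sum_{t_1\le t<\tau}f_t\le3Ad+1$. The identity $\|w-\|w\|u_*\|^2=2\|w\|\Psi(w)$ gives
$$D(w(t))\le\sqrt{h\phi_t}+R_+\|u_*-v\|\lesssim1 .$$

Proof of (iii): The bound $t_1\le N$ holds for large $c_3$ because $t_1\lesssim1$. By (4) and Lemma 3, $f_{s+1}\le e^\alpha f_s$ for $s<\tau$. Thus $f_t$ is at most $e^{1/3}$ times the average of $f_{t-N},\dots,f_{t-1}$. Now apply (ii). $\square$

Lemma 4 reduces the total loss to about $d/N$, which still allows many misclassified samples when $d$ is large. The next lemma is the main step: it controls each sample separately.

**Lemma 5** *If $c_3$ is large enough, then, except with negligible probability, $a_i^\top w(t)\ge\alpha t+1$ for all $i$ and all $3N\le t\le\tau$.*

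Proof: We will use
$$m\le\alpha t+2\quad\Longrightarrow\quad p_t(m)\ge\frac1{1+e^2}>\frac19 .\tag{8}$$
If $d\le\sqrt N$, Lemma 4(iii) gives $p_t(a_i^\top w(t))\le f_t\lesssim N^{-1/2}$, and the claim follows from (8). So assume $d>\sqrt N\ge B^4$. Fix $i$ and write $a=a_i$. By Lemma 1(ii), $d\lesssim\|a\|^2\lesssim d$.

**Step 1: The leave-one-out trajectory.** Let $w'(t)$ be the iteration (5) with sample $i$ deleted from every sum, and write $w'(t+1)=w'(t)+hg'(t)$. This trajectory stays in $\mathcal H$. It is defined for every sample and is independent of $a$.

Apply (3) to $g'(t)$ and to $w'(t)-\|w'(t)\|v$, and use $a^\top v\ge0$. Except with negligible probability, for all $i$ and $t\le T$,
$$|a^\top g'(t)|\le B^2\|g'(t)\|,\qquad a^\top w'(t)\ge-B^2D(w'(t)).\tag{9}$$
The rest of the proof is deterministic.

Let $\Delta_t=w(t)-w'(t)$. At a given time $t<\tau$, write $p_j=p_t(a_j^\top w(t))$ and $p_j'=p_t(a_j^\top w'(t))$. Lemma 3 gives
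$$\Delta_{t+1}=\Delta_t-hH_t\Delta_t+hp_ia,\qquad H_t\Delta_t=\sum_{j\ne i}(p_j'-p_j)a_j,\qquad 0\preceq H_t\preceq\beta I .\tag{10}$$
Since $\|I-hH_t\|\le1$, we have
$$\|\Delta_{t_1}\|\le\|\Delta_1\|+3ht_1\|a\|\lesssim d^{-1/2}.$$

**Step 2: The reaction of the other samples.** Let $E_t=\Delta_t^\top H_t\Delta_t$. Since $\ln p_t$ is nonincreasing and 1-Lipschitz,
$$E_t=\sum_{j\ne i}(p_j'-p_j)\,a_j^\top\Delta_t\ \ge\ \sum_{j\ne i}(p_j'-p_j)\ln\frac{p_j'}{p_j}\ \ge\ 4\sum_{j\ne i}\Big(\sqrt{p_j'}-\sqrt{p_j}\Big)^2 .$$
For positive $p,p'$ we have $|p'-p|\le2\sqrt p\,|\sqrt{p'}-\sqrt p|+(\sqrt{p'}-\sqrt p)^2$. Cauchy–Schwarz and $\sum_jp_j\le f_t$ therefore give
$$\sum_{j\ne i}|p_j'-p_j|\le\sqrt{E_tf_t}+E_t/4 .$$
Since $|a^\top a_j|\lesssim\sqrt d$ for $j\ne i$, it follows that
$$\frac{|a^\top H_t\Delta_t|}{\|a\|^2}\lesssim\frac{\sqrt{E_tf_t}+E_t}{\sqrt d}.\tag{11}$$

**Step 3: A stability bound independent of the running time.** We show that
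$$\|\Delta_t\|\lesssim d^{-1/2}\quad(t_1\le t\le\tau),\qquad \sum_{t_1\le t<\tau}E_t\lesssim1 .\tag{12}$$
Let $D_+\lesssim1$ be the bound on $D(w(t))$ from Lemma 4(ii). Set
$$M=B^2(D_++2)+\kappa+B+1\lesssim1,\qquad Z_t=\Delta_t-\frac{M}{\|a\|^2}\,a .$$
The vector $Z_t$ compares $w(t)$ with a copy of $w'(t)$ that has been shifted along $a$ far enough to fit sample $i$.

Suppose $t_1\le t<\tau$ and $\|\Delta_t\|\le1$. Since $D$ is 2-Lipschitz, (9) gives
$$a^\top w'(t)\ge-B^2(D_++2).\tag{13}$$
With $z=a^\top w(t)-\kappa-B$, we therefore have $a^\top Z_t\le z-1$. Also $p_i\le e^{-B-z}$, so $p_iz\le e^{-B}$.

From $p_i\le3$, $h\beta\le1/6$ and $\|H_t\Delta_t\|^2\le\beta E_t$, we get
$$h\|p_ia-H_t\Delta_t\|^2\le p_i+E_t/3 .$$
Expanding the square in (10) now gives
$$
\begin{aligned}
\frac{\|Z_{t+1}\|^2-\|Z_t\|^2}h
&\le-2E_t+2M\frac{a^\top H_t\Delta_t}{\|a\|^2}+2p_i(z-1)+p_i+\frac{E_t}3\\
&\le-\frac53E_t+A_1\sqrt{\frac{E_tf_t}d}+\frac{A_1E_t}{\sqrt d}+2e^{-B},
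\end{aligned}
$$
where $A_1\lesssim1$ by (11). For large $c_3$ we have $\sqrt d>N^{1/4}\ge3A_1$. Also $A_1\sqrt{E_tf_t/d}\le E_t/3+A_1^2f_t/d$. Hence
$$\|Z_{t+1}\|^2+hE_t\le\|Z_t\|^2+hA_1^2f_t/d+2he^{-B}.$$

If $\|\Delta_s\|\le1$ for $t_1\le s\le t$, we can sum this inequality. Using $\|Z_{t_1}\|^2\lesssim1/d$ and Lemma 4(ii), we obtain
$$\|Z_{t+1}\|^2+h\sum_{s=t_1}^tE_s\le A_2/d,$$
with $A_2\lesssim1$ independent of $t$. Then
$$\|\Delta_{t+1}\|\le\sqrt{A_2/d}+M/\|a\|\lesssim d^{-1/2}<N^{-1/4},$$
so $\|\Delta_{t+1}\|\le1$ for large $c_3$. The same holds at $t_1$ by Step 1. Induction proves (12).

**Step 4: Each sample outweighs all the others.** Let $2N\le t<\tau$. The effect of the other samples on sample $i$ is
$$\chi_t=a^\top\sum_{j\ne i}p_ja_j=a^\top g'(t)-a^\top H_t\Delta_t .$$
By Lemma 3,
$$\|g'(t)\|\le\Big\|\sum_{j\ne i}p_ja_j\Big\|+\|H_t\Delta_t\|\le\sqrt{2\beta f_t}+\sqrt{\beta E_t}.$$
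Combining this with (9), (11), (12) and Lemma 4(iii), we get
$$|\chi_t|\lesssim\sqrt{df_t}+\sqrt d\lesssim\|a\|^2N^{-1/4}.$$

Let $\sigma=h\|a\|^2$, so that $1\lesssim\sigma\le1/6$. For large $c_3$ we have $h|\chi_t|\le\sigma/36$ and $\alpha\le\sigma/36$. The lead $\xi_t=a^\top w(t)-\alpha t$ over the target therefore satisfies
$$\xi_{t+1}=\xi_t+\sigma p_i+h\chi_t-\alpha\ge\xi_t+\sigma(p_i-1/18).$$
If $\xi_t\le2$, then (8) gives $\xi_{t+1}\ge\xi_t+\sigma/18$. If $\xi_t>2$, then $\xi_{t+1}\ge1$. So $\xi_t$ rises by at least $\sigma/18$ per step until it reaches 1, and afterwards it stays at least 1.

By (12) and (13), $\xi_{2N}\ge-A_3$ for some $A_3\lesssim1$. For large $c_3$ we have $N\sigma/18\ge A_3+1$. Thus $\xi_t\ge1$ for $3N\le t\le\tau$. $\square$

### 3.4 Proofs of Theorems 1 and 2

Proof of Theorem 1: Fix $c_3$ as required by Lemmas 4 and 5, and then $c_4$ and $C_0$. The total failure probability is at most $2/B\le\delta$.

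For $t\le3N$, no clipping occurs because $e^{\alpha t}\le e<3$. For $3N\le t\le\tau$, Lemma 5 gives $e^{\alpha t}/(1+e^{a_i^\top w(t)})<1$ for every $i$, so again no clipping occurs. Hence (5) coincides with gradient descent up to time $\tau\le T$.

By Lemma 5, the definition of $\tau$, and $\gamma_*\|w(\tau)\|\ge B^3$,
$$\min_ia_i^\top w(\tau)>\alpha\tau>(1-1/B)\gamma_*\|w(\tau)\|-B\ge(1-2/B)\gamma_*\|w(\tau)\| .$$
Since $2/B\le\epsilon$, the theorem follows. $\square$

Proof of Theorem 2: Besides Lemma 2, the proof above uses only three facts about $v$: it is deterministic, $\|v\|\le1$, and $a_j^\top v\ge0$ for all $j$. These hold for $v=0$. It remains to check the conclusions of Lemma 2 with $v=0$, on the event of Lemma 1 and assuming $\gamma_*\ge\rho/K$.

Since $n\le Kd$, we have $\rho\ge1/K$ and $d/K\le n\rho^2\le d$. Lemma 1(i) gives
$$n\gamma_*\le\Big\|\sum_ja_j\Big\|\lesssim\sqrt{n(n+d)}\lesssim d/\rho\lesssim n\rho .$$
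Together with $\|u_*\|=1\lesssim\rho$, this proves (i) and the first half of (ii). The second half follows from $d/\rho\lesssim n\rho\lesssim(n-1)\gamma_*$. Finally, $\Psi(w)\le2\|w\|\lesssim\rho^2\|w\|$ gives (iii). The constants can be chosen to serve both theorems. $\square$

## 4 Necessity of a Large Learning Rate

The learning rates (2) are large when $n\gg d$. The following result, proved in Appendix B, shows that bounded learning rates cannot reproduce Theorem 1.

**Theorem 3** *There is an absolute constant $c$ for which the following holds under Assumption 1 when $n\ge d$, with probability at least $1-\delta$. Run (1) with any learning rates $0<\eta_t\le\eta$, where $\eta\ge1$. The rates may depend on the data. If $\min_ia_i^\top w(t)\ge1$, then*
$$\eta^3+\eta t\ge B^{-c}(n/d)^3 .$$

Fix $\epsilon$ and $\delta$. With bounded learning rates, reaching unit margin takes $\tilde\Omega((n/d)^3)$ steps. With rates at most $(n/d)/\mathrm{polylog}(n)$, it still takes $\tilde\Omega((n/d)^2)$ steps. By Theorem 1, rates at most $(n/d)\,\mathrm{polylog}(n)$ reach it at step $3N=\mathrm{polylog}(n)$.

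**Remark 2** *Theorem 3 concerns the unnormalized margin. It does not exclude that an iterate of small norm happens to point in a good direction.*

## 5 Conclusion

On samples from an isotropic log-concave distribution, gradient descent with suitable learning rates nearly attains the maximum margin in polylogarithmically many steps, however small that margin is. A long first step moves the iterates to a region of low curvature. After that, independence lets each sample correct its own margin faster than the others can disturb it. It remains open to find the optimal dependence on $\log n$ and $1/\epsilon$, and to extend the result to deep networks.

# A Missing Proofs in Section 3

We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities [6, Theorem 5.1]. Consider a class of sets with VC dimension $V\ge1$, and $n\ge2$ i.i.d. samples. With probability at least $1-e^{-B}$, every set $Q$ in the class satisfies
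$$\tfrac12nP(Q)-C(V\ln n+B)\le\#\{\text{samples in }Q\}\le2nP(Q)+C(V\ln n+B),\tag{14}$$
where $C$ is absolute. Slabs and halfspaces in $\mathbb R^d$ have $V=O(d)$, so for them the additive term is at most $B^2d$.

## A.1 Proof of Lemma 1

Proof of (ii): Apply (3) to the coordinate vectors to bound $\|a_i\|$, and to $z=a_j$ to bound $|a_i^\top a_j|$. The lower bound on $\|a_i\|$ follows from Assumption 1(d) and a union bound.

Proof of (i): Assumption 1(a) gives $\mathbb E\,e^{|u^\top x|/(2K)}\le3$ for every unit $u$. Fix disjoint index sets $S',S''$ with $|S'|+|S''|=k$, and signs $s_j$ on $S''$. The vector $z=\sum_{j\in S''}s_ja_j$ is independent of the samples in $S'$. By Markov's inequality,
$$\sum_{i\in S'}|a_i^\top z|\le kB^2\|z\|\tag{15}$$
except with probability $3^ke^{-kB}$. There are at most $(3n)^k$ choices of sets and signs. So (15) holds for all choices and all $k\ge1$, except with negligible probability.

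Let $M_k$ be the largest norm of a signed sum of at most $k$ distinct samples. If $S'$ is a uniformly random subset of $S$, then
$$\Big\|\sum_{i\in S}s_ia_i\Big\|^2=\sum_{i\in S}\|a_i\|^2+4\,\mathbb E_{S'}\Big\langle\sum_{i\in S'}s_ia_i,\sum_{j\in S\setminus S'}s_ja_j\Big\rangle .$$
Hence $M_k^2\le kB^4d+4kB^2M_k$, and so $M_k\le B^2\sqrt k(\sqrt d+4\sqrt k)$.

Now take $|S|=k$ and a unit vector $\lambda\in\mathbb R^S$. Order the absolute values of its entries as $\lambda_1^*\ge\dots\ge\lambda_k^*$, and put $\lambda_{k+1}^*=0$. Summation by parts gives
$$\Big\|\sum_{i\in S}\lambda_ia_i\Big\|\le\sum_{j\le k}(\lambda_j^*-\lambda_{j+1}^*)M_j\le B^2(\sqrt d+4\sqrt k)\sum_{j\le k}\lambda_j^*(\sqrt j-\sqrt{j-1}).$$
The last sum is at most $\sqrt{1+\ln n}$ by Cauchy–Schwarz. Squaring proves (i), since $17(1+\ln n)\le B$.

Proof of (iii): Apply (14) to slabs and use Assumption 1(b).

Proof of (iv): Since $\ell(m)\ge\max\{0,-m\}$, at most $F(w)/s$ indices satisfy $a_i^\top w<-s$. The remaining indices being counted satisfy $|a_i^\top w|\le z+s$. Apply (iii) to them, and choose $s=\sqrt{\|w\|F(w)/n}$. $\square$

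## A.2 Proof of Lemma 2

We work on the event of Lemma 1 and write $b_i=v^\top a_i=|v^\top x_i|$. By (14) and Assumption 1(b) and (c),
$$n\,\theta(u,v)\lesssim d+\#\{i:a_i^\top u<0\}\qquad\text{for all }u\ne0 .\tag{16}$$
By Lemma 1(i),
$$n\gamma_*\le\Big\|\sum_ja_j\Big\|\lesssim\sqrt{n(n+d)}\lesssim d/\rho .\tag{17}$$

Proof of (i), upper bounds: If $n\le d$, then $\rho\ge1$ and $d/(n\rho)=\rho$. Both upper bounds follow from (17) and $\|u_*-v\|\le2$.

Let $n>d$. Then (16) gives $\|u_*-v\|\lesssim d/n=\rho$. Fix a deterministic unit vector $\zeta\perp v$. By (3), we may assume $|a_i^\top\zeta|\le B^2$ for all $i$. The vectors $u_\pm=u_*\pm(\gamma_*/B^2)\zeta$ then satisfy $a_i^\top u_\pm\ge0$ for all $i$, and $\|u_\pm\|\lesssim1$ by (17). So (16) gives $|\zeta^\top u_\pm|\lesssim d/n$. Subtracting yields $\gamma_*\lesssim\rho$.

Proof of (i), lower bound: Suppose first that $d\le B^{18}$. By Assumption 1(b), $\min_ib_i\ge1/(B^2n)$ except with probability $K/B^2\le1/B$. Then $\rho\le d/n\lesssim\min_ib_i\le\gamma_*$. This is the only failure probability in the paper that is not negligible.

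Now let $d>B^{18}$. Put
$$k=d/B^{16},\qquad s=k/(Bn),\qquad S=\{j:b_j\le s\}.$$
Since $\mathbb E|S|\le k/6$, the Chernoff bound gives $|S|\le k$ except with probability $2^{-k}\le e^{-B}$.

Let $z=\sum_{j\in S}a_j$ and $z_i=\sum_{j\in S\setminus\{i\}}a_j$. By Lemma 1(i), these vectors have norm at most $B^3\sqrt{|S|d}\le d/B^5$. The vector $z_i$ is independent of $a_i$, so by (3) we may assume $|a_i^\top z_i|\le d/(2B^2)$ for all $i$.

Consider $w=v+(sB^2/d)z$. For $i\in S$,
$$a_i^\top w\ge\frac{sB^2}d\Big(\|a_i\|^2-\frac d{2B^2}\Big)\ge\frac s2 .$$
For $i\notin S$, we have $a_i^\top w\ge b_i-s/2\ge s/2$. Using $|S|\le n$ to bound $\|z\|$, we conclude that
$$\frac1{\gamma_*}\le\frac{2\|w\|}s\le\frac2s+2B^5\sqrt{\frac nd}\lesssim\frac1\rho .$$

Proof of (ii): The first inequality is in (17). For the second, suppose $n\ge8B^2d$. By Lemma 1(iii), at least $n/2$ indices $j\ne i$ have $b_j>1/(4B)$. The sum is then at least $n/(8B)$, and $n=d/\rho$.

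If instead $n<8B^2d$, then $d\lesssim n\rho^2$. So $d/\rho\lesssim n\rho\lesssim(n-1)\gamma_*$, which is at most the sum.

Proof of (iii): If $n\le d$, then $\Psi(w)\le2\|w\|\le2\rho^2\|w\|$. If $n>d$ and $w\ne0$, then (16) and Lemma 1(iv) give
$$\theta(w,v)\lesssim\rho+\sqrt{F(w)/(n\|w\|)} .$$
Hence
$$\Psi(w)=\frac{\|w\|}2\Big\|\frac w{\|w\|}-u_*\Big\|^2\le\|w\|\big(\theta(w,v)^2+\|u_*-v\|^2\big)\lesssim\frac{F(w)}n+\rho^2\|w\| ,$$
and $1/n=\rho/d$. $\square$

# B Missing Proofs in Section 4

## B.1 Proof of Theorem 3

We work on the events of Lemmas 1 and 2. Unit margin requires norm at least $1/\gamma_*$, and $n/d\lesssim1/\gamma_*$. It therefore suffices to show $\|w(t)\|^3\lesssim\eta^3+\eta t$ at the first time $t$ with $\|w(t)\|\ge1/\gamma_*$.

Let $w\ne0$ be an earlier iterate, and let $w^+$ be the next one. Put $r=\|w\|$, $m_i=a_i^\top w$ and $g=-\nabla F(w)$. Since $r<1/\gamma_*$, we have $d\lesssim n/r$.

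The function $\ell(m)+m/(1+e^m)$ is even and at most $(1+|m|)e^{-|m|}$. By Lemma 1(iii),
$$w^\top g+F(w)\le\#\{i:|m_i|\le B\}+1\lesssim n/r .$$
Let $k=\#\{i:m_i\le B\}$. The other samples contribute negligibly to $g$, so Lemma 1(i) and (iv) give
$$\|g\|\lesssim d+k\lesssim n/r+\sqrt{nF(w)/r}.$$
Thus, for some $1\le A\lesssim1$,
$$w^\top g\le\frac{An}r-F(w),\qquad \|g\|^2\le A\Big(\frac{n^2}{r^2}+\frac{nF(w)}r\Big).$$

Suppose $r\ge A\eta$, and let $\eta'\le\eta$ be the current learning rate. Then
$$\|w^+\|^2\le r^2+\frac{2A\eta'}r+\frac{A\eta'^2}{r^2}-\frac{\eta'F(w)}n\Big(2-\frac{A\eta'}r\Big)\le r^2+\frac{3A\eta}r .$$
Since $(1+x)^{3/2}\le1+3x$ on $[0,3]$, this gives $\|w^+\|^3\le r^3+9A\eta$.

If instead $r<A\eta$, including the case $w=0$, then $\|g\|\lesssim n$ by Lemma 1(i), and so $\|w^+\|\lesssim\eta$.

Summing the first bound from the last iterate of the second kind gives $\|w(t)\|^3\lesssim\eta^3+\eta t$. $\square$
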